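# On the Least Overshoot of Online Regulation: A Sharp Actuation Threshold for Noise-Free Gaussian Random Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regulating an unknown unstable system from a single trajectory causes a transient. We ask how small it can be and how many actuators are needed to make it that small. We study noise-free systems of dimension $n$ with a Gaussian initial state, a state matrix with independent $\mathcal N(0,g^2/n)$ entries, $g>1$, and a known input matrix of rank $m$, where $m/n\to\beta$. To leading exponential order, no controller has a peak below the product of the moduli of the unstable eigenvalues. We prove that this bound is attainable if and only if $\beta\ge(1-g^{-2})/(2\ln g)$. Regularizability is neither necessary nor sufficient for attaining it. Every controller that attains it must let the state grow at least at the open-loop rate for essentially the first $n-m$ steps. As a result, data-guided regulation without input penalty misses the bound by an exponential factor whenever $0<\beta<1$. If the input matrix is Gaussian and unknown, with $m\le n$, every controller misses it. Below the threshold, the exact optimal exponent remains open.

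## I. Introduction

The product of the moduli of the unstable eigenvalues,
$$\mathsf M(A)=\prod_i\max\{1,|\lambda_i(A)|\},$$
is known as the Mahler measure, and its logarithm as the entropy of the system. It governs the basic limitations of feedback for known plants, including Bode's sensitivity integral [1] and the data-rate theorem [2]. For unknown plants, the most visible limitation is the overshoot incurred while learning.

Talebi, Alemzadeh, Rahimi and Mesbahi [3] studied this overshoot for a noise-free system with known input matrix $B$ and unknown state matrix $A$. They call $(A,B)$ *regularizable* if $\Pi_{\mathcal R(B)^\perp}A$ is Schur stable. Their Data-Guided Regulation (DGR) algorithm cancels, from the first step, as much of the predictable dynamics as the inputs allow. For regularizable pairs they bound its trajectory, in special cases through a quantity called the instability number. Their work leaves open what the least possible overshoot is, and which condition on the inputs permits it.

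Chen and Hazan [4] proved that a transient of size $2^{\Omega(n)}$ can be unavoidable, using a Gaussian matrix with $g^2=40$ and $B=I$. Upper bounds are available for fully actuated systems with disturbances [5] and for systems with few unstable modes [6], [7]. Underactuation can make learning exponentially hard on specially structured classes [8]. These results do not identify the constant in the exponent. Ho [9] recently found the exact minimax peak for a scalar system with bounded disturbances. To our knowledge, no sharp exponent has been published for high-dimensional underactuated systems.

We work with the Gaussian model of a large, densely coupled network, in the tradition of [10], and keep the noise-free setting of [3]. Within this model, the contributions are the following.

1. The least peak equals $\mathsf M(A)$, to leading exponential order, exactly when the actuated fraction $\beta$ is at least $\beta_c=(1-g^{-2})/(2\ln g)$. The converse covers all nonlinear and randomized controllers.
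2. Attaining this peak is incompatible with regulating from the onset. In particular, DGR without input penalty does not attain it for any $0<\beta<1$.
3. A delayed data-guided algorithm attains it for $\beta\ge\beta_c$, and does so within a polynomial factor for $\beta>\beta_c$. It does not require regularizability.
4. Knowledge of $B$ is essential. With an unknown Gaussian input matrix, even $n$ inputs do not suffice.

The threshold has a simple explanation. During the first $n-m$ steps, no input direction lies in the span of the observed states. Changing the feedback gain therefore pushes the state into unexplored directions, where it keeps growing. A controller that waits instead reaches a state of size $g^{n-m}$, which is harmless exactly when $g^{n-m}\lesssim\mathsf M(A)$. The main difficulty is to exclude weak but precisely aimed feedback that slows the growth at negligible cost.

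§II collects the tools and §III states the main theorem. §IV proves the lower bounds, §V presents and analyzes the algorithm, and §VI concludes.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathcal R(\cdot)$ for the range, $\Pi_S$ for the orthogonal projection onto $S$, and $X^\intercal$ for the transpose. Singular values $\sigma_i$ and eigenvalue moduli $|\lambda_i|$ are in decreasing order. The mean over a circle is denoted by $\operatorname{avg}_{|w|=r}$.

An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$, uniformly over controllers and input matrices of the given size. Constants $c,C>0$ may depend on fixed parameters, but not on $n$ or the controller. Throughout, $n$ is sufficiently large. We often use $\ln(1+ax)\le a\ln(1+x)$ for $a\ge1$ and $x\ge0$, together with the following standard facts.

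**Fact 1** (adaptive queries; see [4]). Suppose a matrix with i.i.d. centered Gaussian entries is applied to vectors, each chosen from the earlier results and independent data. Given the results, its restriction to the orthogonal complement of these vectors still has its original Gaussian law.

**Fact 2** [11]. The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie in $[\sqrt p-\sqrt q-s,\ \sqrt p+\sqrt q+s]$ with probability at least $1-2e^{-s^2/2}$.

**Fact 3** [12], [13]. If $A\in\mathbb R^{n\times n}$ has i.i.d. $\mathcal N(0,g^2/n)$ entries, its empirical eigenvalue distribution converges in probability to the uniform law on the disc of radius $g$. For fixed $k$, w.h.p. $\|A^k\|\le(k+2)g^k$. Hence, for every $\rho>g$, w.h.p. $\|A^t\|\le C\rho^t$ for all $t\ge0$.

**Fact 4** [14]. If $\xi$ is a standard Gaussian vector and $a$ is fixed, then $\|\xi+a\|$ stochastically dominates $\|\xi\|$.

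**Fact 5** [15]. If $p$ is monic of degree $d$, the set $\{s\in\mathbb R:|p(s)|\le a^d\}$ has measure at most $4a$.

**Fact 6** (Weyl; [16, §3.3]). For every square matrix and every $k$, we have $\prod_{i\le k}|\lambda_i|\le\prod_{i\le k}\sigma_i$ and $\prod_{i\le k}(1+|\lambda_i|)\le\prod_{i\le k}(1+\sigma_i)$.

## III. Problem Setup

The plant is
$$x_{t+1}=Ax_t+Bu_t, \tag{1}$$
where $A\in\mathbb R^{n\times n}$ has i.i.d. $\mathcal N(0,g^2/n)$ entries, $g>1$ is fixed, and $x_0\sim\mathcal N(0,I/n)$ is independent of $A$. Unless stated otherwise, $B\in\mathbb R^{n\times m}$ is deterministic, known and of rank $m$, with $m/n\to\beta\in[0,1]$.

A *controller* chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and an independent random seed. It may know $g$ and $B$, but not $A$. Its peak is $\mathcal P=\sup_{t\ge0}\|x_t\|$.

Define
$$F(\tau)=\int_0^\tau\ln\big(g\sqrt{1-s}\big)\,ds,\qquad \tau_*=1-g^{-2},\qquad h=F(\tau_*)=\ln g-\frac{1-g^{-2}}2 .$$
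The function $F$ is concave, is maximized at $\tau_*$, and satisfies $F(\tau)<\tau\ln g$ for $\tau>0$. By Fact 3,
$$\frac1n\ln\mathsf M(A)\to\int_1^g\frac{2r}{g^2}\ln r\,dr=h\quad\text{in probability}.$$

**Definition 1.** A sequence of controllers *attains the entropy bound* if $\frac1n\ln\mathcal P\to h$ in probability.

The critical actuated fraction is
$$\beta_c=1-\frac h{\ln g}=\frac{1-g^{-2}}{2\ln g}.$$

**Theorem 1.** *For the noise-free Gaussian model (1), the entropy bound is attainable if and only if $\beta\ge\beta_c$. More precisely:*

*(i) Every controller satisfies $\mathbb P(\mathcal P\le e^{nh}/R)\le C/R^2$ for all $R>0$.*

*(ii) If $\beta>0$, there is a controller that w.h.p. brings the state to zero by time $n+o(n)$ and, for every $\varepsilon>0$, w.h.p. satisfies*
$$\tfrac1n\ln\mathcal P\le\max\{h,(1-\beta)\ln g\}+\varepsilon .$$
*If $\beta>\beta_c$, it can be chosen so that w.h.p. $\mathcal P\le n^Ce^{nh}$.*

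*(iii) If $\beta<\beta_c$, there is $\varepsilon>0$ such that every controller has $\mathcal P\ge e^{n(h+\varepsilon)}$ w.h.p.*

Parts (i) and (iii) are proved in §IV, and part (ii) in §V.

**Example 1.** The nonzero eigenvalues of $\widetilde A=\Pi_{\mathcal R(B)^\perp}A$ are those of a Gaussian block of size $n-m$. By Fact 3, its spectral radius tends to $g\sqrt{1-\beta}$. The threshold for regularizability is therefore $1-g^{-2}$, which equals $\beta_c$ only when $g=\sqrt e$.

Take $\beta=1/2$. For $g=4$, the pair is w.h.p. not regularizable, yet $\beta_c\approx0.34$ and the entropy bound is attainable. For $g=1.1$, the pair is w.h.p. regularizable, yet $\beta_c\approx0.91$ and the bound is not attainable.

**Remark 1.** The instability number of order $n$ in [3] is at least the product of the column norms of $A$, which here is $g^{n+o(n)}$. It thus exceeds $\mathsf M(A)$ by an exponential factor.

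## IV. Limits of Online Regulation

All estimates below are uniform over controllers. We may therefore condition on the seed and take the controller to be deterministic.

### A. The Entropy Bound

Let $\mathcal F_t$ be the $\sigma$-field generated by $x_0,\dots,x_t$. Let $\mathcal V_t=\operatorname{span}\{x_0,\dots,x_t\}$ and $Q_t=\Pi_{\mathcal V_t^\perp}$. As in [3], the unexplored part of the state is $z_t=Q_{t-1}x_t$, with $z_0=x_0$. Put $\zeta_t=\|z_t\|$ and $v_t=z_t/\zeta_t$.

By Fact 1 and induction, for $t<n$ we have $\zeta_t>0$ almost surely, and $\xi_t=Av_t$ is $\mathcal N(0,g^2I/n)$ and independent of $\mathcal F_t$. Hence there is a unique matrix $K$ with $Kx_t=u_t$ for all $t<n$. The vector
$$e_t=BKv_t$$
is $\mathcal F_t$-measurable, because $v_t$ is a known combination of $x_0,\dots,x_t$. Since $A+BK$ maps $x_s$ to $x_{s+1}$,
$$\mathcal V_t=\operatorname{span}\{x_0,\ \xi_0+e_0,\dots,\xi_{t-1}+e_{t-1}\},\qquad \zeta_{t+1}=\zeta_t\,\|Q_t(\xi_t+e_t)\|. \tag{2}$$

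The rank of $Q_t$ is $d_t=n-t-1$. Set
$$T_*=\lfloor\tau_*n\rfloor,\qquad r_j=g\sqrt{1-(j-1)/n},\qquad Z_j=r_1\cdots r_j,\qquad Z_0=1,$$
so that $r_{t+2}^2=g^2d_t/n$.

**Lemma 2.** *For every input matrix and every controller:*

*(a) $\mathbb E\,\zeta_{T_*}^{-2}\le Ce^{-2nh}$.*

*(b) W.h.p. $\frac12\le\zeta_0\le2$ and, for all $t\le T_*$,*
$$\ln\frac{\zeta_{T_*}}{\zeta_t}\ge n\big(h-F(t/n)\big)+\frac12\sum_{s=t}^{T_*-1}\ln\Big(1+\frac{\|Q_se_s\|^2}{g^2}\Big)-Cn^{2/3}.$$

*(c) For every $\eta>0$, w.h.p. $\prod_{t<n}(\zeta_t/\zeta_0)\ge e^{-\eta n^2}\prod_{j=1}^nZ_j$.*

*Proof.* By (2) and Fact 4, given $\mathcal F_s$, the ratio $\zeta_{s+1}/\zeta_s$ stochastically dominates $g\chi_{d_s}/\sqrt n$, where $\chi_d$ is a chi variable with $d$ degrees of freedom. Since $\mathbb E\chi_d^{-2}=1/(d-2)$,
$$\mathbb E\,\zeta_{T_*}^{-2}\le\frac n{n-2}\prod_{s<T_*}\frac n{g^2(d_s-2)}.$$
Comparing the logarithm of this product with the integral $F(\tau_*)$ gives (a).

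For (b), fix $s<T_*$, so that $r_{s+2}\ge c$. Given $\mathcal F_s$, the variable $\|Q_s\xi_s\|^2$ is a scaled chi-square with mean $r_{s+2}^2$, and $\langle\xi_s,Q_se_s\rangle$ is centered Gaussian with variance $g^2\|Q_se_s\|^2/n$. Hence, outside probability $Ce^{-cn^{1/3}}$,
$$\|Q_s(\xi_s+e_s)\|^2\ge(1-n^{-1/3})\big(r_{s+2}^2+\|Q_se_s\|^2\big). \tag{3}$$
Take a union bound, sum the logarithms, and use $r_{s+2}\le g$.

For (c), observe that
$$\ln\prod_{t<n}\frac{\zeta_t}{\zeta_0}-\ln\prod_{j=1}^nZ_j=\sum_{s=0}^{n-2}d_s\ln\frac{\zeta_{s+1}}{r_{s+2}\,\zeta_s}-n\ln g .$$
By the domination above, the negative part of the $s$th logarithm has mean at most $\mathbb E|\ln(\chi_{d_s}/\sqrt{d_s})|\le C/\sqrt{d_s}$. The negative part of the whole expression therefore has mean $O(n^{3/2})$, and Markov's inequality applies. ∎

Since $\mathcal P\ge\zeta_{T_*}$, part (a) and Markov's inequality prove Theorem 1(i). This step is the argument of [4] carried out with exact constants.

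### B. Weak Feedback Cannot Slow the Growth

We measure the feedback used before time $T$ by
$$J_T=\ln\det\Big(I+\sum_{t<T}e_te_t^\intercal\Big).$$
The condition $J_T\le\delta n$ allows small corrections at every step, and also a few exponentially large ones. We show that neither kind can reduce the growth rate appreciably.

Fix $T<n$, and put
$$E=\sum_{t<T}e_tv_t^\intercal,\qquad\Phi=A+E .$$
Then $J_T=\ln\det(I+EE^\intercal)$. In this subsection we modify the controller from time $T$ on so that $Kv_t=0$ for $T\le t<n$. The modification is causal and changes neither $J_T$ nor $x_T$. It gives $x_t=\Phi^tx_0$ for $t\le n$.

Let $\mathcal D_\delta=\{E\in\mathbb R^{n\times n}:\ln\det(I+EE^\intercal)\le\delta n\}$.

**Lemma 3.** *For every $\eta>0$ there is $\delta>0$ such that $\mathcal D_\delta$ is covered by at most $e^{\eta n^2}$ Frobenius balls of radius $\eta\sqrt n$.*

The proof is in the Appendix. The next lemma uses this cover to replace the adaptive matrix $E$ by a deterministic one.

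**Lemma 4.** *Let $\eta\in(0,1)$, and let $\delta$ be as in Lemma 3. For every Borel set $\mathcal B$,*
$$\mathbb P\big((\Phi,x_0)\in\mathcal B,\ J_T\le\delta n,\ \|A\|\le3g\big)\le e^{5\eta n^2}\sup_{D\in\mathbb R^{n\times n}}\mathbb P\big((A+D,x_0)\in\mathcal B\big).$$

*Proof.* Put $y_t=\Phi v_t=\xi_t+e_t$. The variables $x_0,y_0,\dots,y_{t-1}$ determine $x_0,\dots,x_t$, and hence $v_t$, by a rule that does not depend on the controller. Thus $\Phi=\sum_{t<n}y_tv_t^\intercal$ is a fixed function of $(x_0,y)$. Conversely, $(\Phi,x_0)$ determines $y$ and, for the given controller, $E$.

Under the zero controller, the $y_t$ are i.i.d. $\mathcal N(0,g^2I/n)$ and $\Phi=A$. Under the given controller, their conditional means are shifted by $e_t$. The likelihood ratio is therefore
$$\exp\Big(\frac n{2g^2}\sum_{t<n}\big(\|y_t\|^2-\|y_t-e_t\|^2\big)\Big)=\frac{\varphi(\Phi-E)}{\varphi(\Phi)},$$
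where $\varphi$ is the density of $A$. So $(\Phi,x_0)$ has density $\varphi(\Phi-E)\psi(x_0)$, where $\psi$ is the density of $x_0$.

On the event in the statement, some center $D$ of the cover satisfies $\|E-D\|_F\le\eta\sqrt n$, and $\|\Phi-E\|_F\le3g\sqrt n$. Consequently,
$$\|\Phi-D\|_F^2-\|\Phi-E\|_F^2\le(6g\eta+\eta^2)n,$$
which gives $\varphi(\Phi-E)\le e^{4\eta n^2}\varphi(\Phi-D)$. Integrate over $\mathcal B$ and sum over the centers. ∎

We also need an upper bound on the characteristic polynomial that holds for all perturbations in $\mathcal D_\delta$ at once.

**Lemma 5.** *Let $\delta\in(0,1)$, $\vartheta=\delta^{1/3}$ and $b_j=2n^2Z_j\exp\big(n\vartheta(1+1/r_j)\big)$. With probability at least $1-1/n$, for all $E\in\mathcal D_\delta$ and $1\le j\le n$,*
$$\operatorname*{avg}_{|w|=r_j}|\det(wI-A-E)|^2\le b_j^2\,r_j^{2(n-j)}. \tag{4}$$
*Moreover, $\prod_jb_j\le e^{3\vartheta n^2+o(n^2)}\prod_jZ_j$.*

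*Proof.* Write $wI-A-E=\begin{pmatrix}wI-A&\vartheta I\end{pmatrix}\begin{pmatrix}I\\-E/\vartheta\end{pmatrix}$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$|\det(wI-A-E)|^2\le W(w)\det(I+E^\intercal E/\vartheta^2)\le W(w)\,e^{\vartheta n},$$
where
$$W(w)=\det\big(\vartheta^2I+(wI-A)(wI-A)^*\big)=\sum_{p=0}^n\vartheta^{2p}\sum_{|\mathcal I|=|\mathcal J|=n-p}|\det(wI-A)_{\mathcal I,\mathcal J}|^2 .$$

Each minor expands as $\sum_{S\subseteq\mathcal I\cap\mathcal J}\pm w^{|S|}\det A_{\mathcal I\setminus S,\mathcal J\setminus S}$. Distinct minors of $A$ are orthogonal in $L^2$, and one of order $k$ has second moment $k!(g^2/n)^k$. At most $\binom nk$ terms of the expansion have order $k$, and $\binom nkk!(g^2/n)^k=Z_k^2$. Hence, for $|w|=r$,
$$\mathbb E\,W(w)\le\sum_p\binom np^2\Big(\frac\vartheta r\Big)^{2p}\sum_kZ_k^2r^{2(n-k)}\le e^{2n\vartheta/r}\sum_kZ_k^2r^{2(n-k)} .$$
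For $r=r_j$, the last sum has its largest term at $k=j$, since $Z_k/Z_{k-1}=r_k$ is decreasing. Apply Markov's inequality with factor $n^2$ to the mean of $W$ on each of the $n$ circles. This proves (4). The last claim follows from $\sum_j1/r_j\le2n$. ∎

**Theorem 6.** *For every $\tau\in(0,1)$ and $0<\rho<g$ there is $\delta>0$ with the following property. For every input matrix and every controller, with $T=\lfloor\tau n\rfloor$, w.h.p.*
$$J_T>\delta n\qquad\text{or}\qquad\|x_T\|>\rho^T .$$

By Lemma 4, it suffices to place slow growth inside events of probability $e^{-cn^2}$ for $A+D$. This speed is suggested by the large deviation principle for the circular law [17]. We need estimates that are uniform in $D$, and we derive them directly.

*Proof.* We may assume $\rho>1$. Fix $\rho<\rho_1<\rho_2<\rho_3<g$, and set
$$\theta=1-\rho_3^2/g^2,\qquad a=\tfrac14\theta^2\ln(\rho_3/\rho_2).$$
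For $\kappa,\delta\in(0,1)$, put $\vartheta=\delta^{1/3}$, $\omega=\kappa\ln(2+6g)+\delta$, and
$$\gamma=\omega+\sum_{\ell\ge1}\min\big\{(\rho_1/\rho_2)^\ell,\ (12\vartheta+4\omega)(g/\rho_2)^\ell\big\}.$$
By dominated convergence, $\gamma\to0$ as $\kappa,\delta\to0$. Choose the constants in this order:

- Fix $\kappa$ so that $\gamma\le a$ for all sufficiently small $\delta$.
- Fix $\eta\in(0,1)$ with $10\eta<\min\{a,\ \kappa\tau\ln(\rho_1/\rho)\}$.
- Fix $\delta$ so that $\gamma\le a$, $3\vartheta\le\eta$, and Lemma 3 applies.

Let $k=\lceil\kappa n\rceil$. For a matrix $M$ and a vector $x\ne0$, write
$$\det(wI-M)=\sum_{j=0}^nc_j(M)w^{n-j},\qquad\Delta(M,x)=\frac{|\det(x,Mx,\dots,M^{n-1}x)|}{\|x\|^n}.$$
Let $\mathcal B_1$ be the set of pairs $(M,x)$ with $|\lambda_k(M)|\ge\rho_1$ and $\|M^Tx\|\le\rho^T$. Let $\mathcal B_2$ be the set of pairs with
$$\Delta(M,x)\ge e^{-\eta n^2}\prod_jZ_j,\qquad|c_j(M)|\le\min\{b_j,\ \rho_2^je^{\gamma n}\}\quad(1\le j\le n).$$

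*Step 1: slow growth puts $(\Phi,x_0)$ in $\mathcal B_1\cup\mathcal B_2$.* Work on the high-probability event where $\|A\|\le3g$, (4) holds, and the conclusion of Lemma 2(c) holds. Suppose that $J_T\le\delta n$, $\|x_T\|\le\rho^T$ and $(\Phi,x_0)\notin\mathcal B_1$.

Since $\Delta(\Phi,x_0)=\prod_{t<n}(\zeta_t/\zeta_0)$, the condition on $\Delta$ holds. Parseval's identity and (4) give $|c_j(\Phi)|\le b_j$. It remains to prove $|c_j(\Phi)|\le\rho_2^je^{\gamma n}$.

Call an eigenvalue of $\Phi$ *outer* if its modulus is at least $\rho_1$, and *inner* otherwise. There are fewer than $k$ outer eigenvalues. Split accordingly
$$f(w)=\frac1n\sum_i\ln|1-\lambda_i(\Phi)/w|=f_{\rm in}(w)+f_{\rm out}(w).$$
By Fact 6 and $\sigma_i(\Phi)\le3g+\sigma_i(E)$, for $|w|\ge1$,
$$f_{\rm out}(w)\le\frac1n\sum_{i<k}\ln\big((1+3g)(1+\sigma_i(E))\big)\le\omega .$$
The maximum of a polynomial of degree $n$ on a circle is at most $\sqrt{n+1}$ times its root mean square there. Thus (4) with $j=1$ gives $f\le3\vartheta$ on $|w|=g$.

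By Jensen's formula, both $f$ and $f_{\rm out}$ have nonnegative mean on that circle. Their mean absolute values are therefore at most $6\vartheta$ and $2\omega$, so
$$\operatorname*{avg}_{|w|=g}|f_{\rm in}|\le6\vartheta+2\omega .$$
For $|w|>\rho_1$ we have $f_{\rm in}(w)=-\operatorname{Re}\sum_{\ell\ge1}\alpha_\ell w^{-\ell}$, where $\alpha_\ell=\frac1{n\ell}\sum_{\rm inner}\lambda_i^\ell$. Clearly $|\alpha_\ell|\le\rho_1^\ell$. Taking Fourier coefficients on $|w|=g$ also gives $|\alpha_\ell|\le(12\vartheta+4\omega)g^\ell$.

Hence $f\le\gamma$ on $|w|=\rho_2$. Cauchy's estimate now yields $|c_j(\Phi)|\le\rho_2^je^{\gamma n}$, so $(\Phi,x_0)\in\mathcal B_2$.

*Step 2: the probability of $\mathcal B_1$.* Fix $D$ and condition on $M=A+D$, which is independent of $x_0$. Suppose $|\lambda_k(M)|\ge\rho_1$. By Fact 6, the $k$ largest singular values of $M^T$ have product at least $\rho_1^{Tk}$.

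If $\|M^Tx_0\|\le\rho^T$, the coordinate of $x_0$ along the $i$th right singular vector has modulus at most $\rho^T/\sigma_i(M^T)$. These coordinates are independent $\mathcal N(0,1/n)$ variables. Thus
$$\mathbb P\big((A+D,x_0)\in\mathcal B_1\big)\le n^{k/2}(\rho/\rho_1)^{Tk}\le e^{-7\eta n^2}.$$

*Step 3: the probability of $\mathcal B_2$.* Condition on $x_0$ and put $v=x_0/\|x_0\|$. Write
$$A+D=M_0+vq^\intercal,\qquad M_0=(I-vv^\intercal)A+D,\qquad q=A^\intercal v .$$
The vector $q\sim\mathcal N(0,g^2I/n)$ is independent of $M_0$, and its density is at most $n^{n/2}$.

As in single-input pole placement, $\Delta(M_0+vq^\intercal,x_0)=\Delta(M_0,x_0)$, and for large $|w|$,
$$\det(wI-M_0-vq^\intercal)=\det(wI-M_0)\Big(1-\sum_{j\ge0}q^\intercal M_0^jv\,w^{-j-1}\Big).$$
The map $q\mapsto(c_1,\dots,c_n)$ is therefore affine, with Jacobian of modulus $\Delta(M_0,x_0)$.

For $j\le\theta n$ we have $b_j\ge Z_j\ge\rho_3^j$. The box of coefficients allowed in $\mathcal B_2$ thus has volume at most
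$$2^n\prod_{j=1}^nb_j\prod_{j\le\theta n}\Big((\rho_2/\rho_3)^je^{\gamma n}\Big)\le e^{(3\vartheta-2a+\gamma+o(1))n^2}\prod_jZ_j .$$
Multiplying by the density bound and dividing by the lower bound on the Jacobian gives
$$\mathbb P\big((A+D,x_0)\in\mathcal B_2\big)\le e^{(2\eta-a+o(1))n^2}\le e^{-7\eta n^2}.$$

Both bounds are uniform in $D$. By Step 1 and Lemma 4, the probability that $J_T\le\delta n$ and $\|x_T\|\le\rho^T$ is at most $2e^{-2\eta n^2}+o(1)$. ∎

### C. The Cost of Acting Early

By Lemma 2(b), the unexplored parts $Q_te_t$ increase the peak. Before time $n-m$, they also control the total feedback $J_T$.

**Lemma 7.** *If $0<\tau<1-\beta$ and $T=\lfloor\tau n\rfloor$, then w.h.p.*
$$J_T\le C\sum_{t<T}\ln\big(1+\|Q_te_t\|^2/g^2\big).$$

*Proof.* Put $\Pi_\perp=\Pi_{\mathcal R(B)^\perp}$, $G_t=(gx_0,\xi_0,\dots,\xi_{t-1})$ and $E_t=(0,e_0,\dots,e_{t-1})$. The entries of $G_T$ are i.i.d. $\mathcal N(0,g^2/n)$. Since $\tau<1-\beta$, Fact 2 shows that w.h.p. $\|G_T\|\le3g$ and $\|\Pi_\perp G_Ta\|\ge c\|a\|$ for all $a$. The same bounds then hold for every $G_t$ with $t\le T$.

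By (2), we can write $e_t=(G_t+E_t)a+Q_te_t$ for some $a$. The vector $e_t$ and the columns of $E_t$ lie in $\mathcal R(B)$. Applying $\Pi_\perp$ therefore gives $\|a\|\le\|Q_te_t\|/c$. Hence $e_t=E_ta+q$, with $\|a\|^2+\|q\|^2\le C\|Q_te_t\|^2/g^2$.

The minimum of $\|a\|^2+\|q\|^2$ over all such representations is $e_t^\intercal(I+E_tE_t^\intercal)^{-1}e_t$. The claim follows from the rank-one determinant identity
$$J_T=\sum_{t<T}\ln\big(1+e_t^\intercal(I+E_tE_t^\intercal)^{-1}e_t\big).\qquad∎$$

**Theorem 8.** *In model (1), let $0<\tau<\min\{1-\beta,\tau_*\}$, $0<\rho<g$ and $T=\lfloor\tau n\rfloor$. There is $\varepsilon>0$ such that, for every controller, w.h.p.*
$$\mathcal P>e^{n(h+\varepsilon)}\qquad\text{or}\qquad\|x_T\|>\rho^T .$$

*Proof.* Suppose $\mathcal P\le e^{n(h+\varepsilon)}$. Lemma 2(b) with $t=0$ gives $\sum_{s<T}\ln(1+\|Q_se_s\|^2/g^2)\le3\varepsilon n$. By Lemma 7, $J_T\le3C\varepsilon n$. Choose $\varepsilon=\delta/(3C)$, with $\delta$ from Theorem 6. ∎

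*Proof of Theorem 1(iii).* If $\beta<\beta_c$, then $h/\ln g<1-\beta$. Also $h/\ln g<\tau_*$. We can therefore choose $\tau$ and $\rho$ in Theorem 8 with $\tau\ln\rho>h$. Both alternatives in that theorem then give a peak exponent strictly above $h$. ∎

When $\beta\ge\beta_c$, we have $1-\beta<\tau_*$. Every sequence of controllers attaining the entropy bound must then satisfy $\|x_{\lfloor\tau n\rfloor}\|>\rho^{\lfloor\tau n\rfloor}$ w.h.p., for each $0<\tau<1-\beta$ and $\rho<g$. This rules out DGR.

**Corollary 9.** *In model (1), let $0<\beta<1$. There is $\varepsilon>0$ such that DGR without input penalty ($\alpha=0$ in [3]) has $\mathcal P>e^{n(h+\varepsilon)}$ w.h.p. In particular, it is exponentially suboptimal for $\beta_c\le\beta<1$.*

*Proof.* Under this algorithm, $x_{t+1}=\widetilde Ax_t+\Pi_{\mathcal R(B)}Az_t$ [3, §V-A]. Fix $0<\tau<\min\{\beta,1-\beta,\tau_*\}$, and choose $\rho<g$ with $\tau\ln\rho>F(\tau)$. Put $T=\lfloor\tau n\rfloor$ and $\rho_0=g\sqrt{1-\tau}$.

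Since $\rho_0>g\sqrt{1-\beta}$, Fact 3 applied to the unactuated block gives, w.h.p., $\|\widetilde A^j\|\le C\rho_0^j$ for all $j$. If $\mathcal P\le e^{n(h+\varepsilon)}$, Lemma 2(b) gives $\zeta_s\le e^{nF(s/n)+2\varepsilon n}$ for $s\le T$. As $F'\ge\ln\rho_0$ on $[0,\tau]$,
$$\|x_T\|\le C\sum_{s<T}\rho_0^{T-s}\zeta_s\le Cn\,e^{nF(\tau)+2\varepsilon n}.$$
For small $\varepsilon$ this is at most $\rho^T$, which Theorem 8 excludes w.h.p. ∎

### D. Unknown Input Matrix

The authors of [3] suggest that knowing $B$ is important for guarantees from the onset. In the present model, this knowledge is necessary for attaining the entropy bound.

**Theorem 10.** *Suppose that in (1) the matrix $B$ has $m\le n$ columns and i.i.d. centered Gaussian entries, is independent of $(A,x_0)$, and is unknown to the controller. There is $\varepsilon=\varepsilon(g)>0$ such that every controller has $\mathcal P>e^{n(h+\varepsilon)}$ w.h.p.*

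*Proof.* Rescale the inputs so that the entries of $B$ have variance $g^2/n$. Put $p_t=(v_t,Kv_t)\in\mathbb R^{n+m}$, and let $s_t$ be the distance from $p_t$ to the span of $p_0,\dots,p_{t-1}$. Since the $v_t$ are orthonormal, $s_t\ge1$ and
$$\prod_{t<T}s_t^2=\det(I+K_T^\intercal K_T),\qquad K_T=(Kv_0,\dots,Kv_{T-1}).$$

Apply Fact 1 to the matrix $(A\ \ B)$. Given $\mathcal F_t$, the vector $(A+BK)v_t$ is Gaussian with an $\mathcal F_t$-measurable mean and covariance $s_t^2g^2I/n$. Dividing by $s_t$ and applying the estimate (3), we obtain, w.h.p. and for $T\le T_*$,
$$\ln\zeta_{T_*}\ge nh+\tfrac12\ln\det(I+K_T^\intercal K_T)-Cn^{2/3}.$$
Also $\|B\|\le3g$ w.h.p., so $J_T\le9g^2\ln\det(I+K_T^\intercal K_T)$. Thus $\mathcal P\le e^{n(h+\varepsilon)}$ implies $J_T\le27g^2\varepsilon n$.

Choose $\tau\in(h/\ln g,\tau_*)$ and $\rho<g$ with $\tau\ln\rho>h$, and take $T=\lfloor\tau n\rfloor$. Theorem 6 is uniform in the input matrix, so it applies conditionally on $B$. For small $\varepsilon$ it gives $\|x_T\|>\rho^T>e^{n(h+\varepsilon)}$, a contradiction. ∎

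## V. Delayed Data-Guided Regulation (D-DGR) Algorithm

The lower bounds suggest waiting until the span of the data intersects $\mathcal R(B)$. From then on, the explored part of the state can be steered to zero without leaving that span. In the language of geometric control [18], the span serves as a controllability subspace.

**Algorithm 1 (D-DGR).** Choose an integer $k\ge\sqrt n$ with $3k<m$. Set $L=\lceil n/k\rceil$ and $T_0=n-m+3k$.

1. Apply $u_t=0$ for $t<T_0$.
2. At each time $t=T_0,\,T_0+L,\,T_0+2L,\dots$, form
$$X=(x_0,\dots,x_{t-1}),\qquad Y=(x_1-Bu_0,\dots,x_t-Bu_{t-1}),\qquad\widehat A=YX^\dagger .$$
3. Minimize $\sum_{j=0}^L\|p_j\|^2$ subject to
$$p_0=\Pi_{\mathcal R(X)}x_t,\qquad p_{j+1}=\widehat Ap_j+B\bar u_j,\qquad p_j\in\mathcal R(X),\qquad p_L=0. \tag{5}$$
4. Apply $u_{t+j}=\bar u_j$ for $0\le j<L$. If (5) is infeasible, apply zero inputs.

Each update is a linearly constrained least-squares problem that uses only $B$ and the measured data.

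### A. Analysis of D-DGR

Let $\mathcal K_t=\operatorname{span}\{x_0,Ax_0,\dots,A^{t-1}x_0\}$, and let $\zeta_t^\circ$ be the distance from $A^tx_0$ to $\mathcal K_t$. These are the values of $\zeta_t$ in open loop. The algorithm does not change them.

**Lemma 11.** *As long as (5) is feasible, $x_s-A^sx_0\in\mathcal K_s$ for all $s$. Hence $\mathcal V_{s-1}=\mathcal K_s$ and $\zeta_s=\zeta_s^\circ$. After an update at time $t$,*
$$x_{t+j}=p_j+A^jz_t,\qquad0\le j\le L. \tag{6}$$

*Proof.* The matrices $\widehat A$ and $A$ agree on $\mathcal R(X)$, and $x_t=p_0+z_t$. Linearity gives (6). The first claim holds for $s\le T_0$. If it holds up to an update time $t$, then $p_j\in\mathcal K_t$ and $z_t-A^tx_0\in\mathcal K_t$. By (6), it holds up to time $t+L$. ∎

The following bound does not require $A$ to be Gaussian.

**Theorem 12.** *Let $A$ and $x_0\neq0$ be fixed, and let $\Lambda\ge n$ satisfy $\|A\|\le\Lambda$ and $\zeta^\circ_{t+1}\ge\zeta^\circ_t/\Lambda$ for $t<n-1$. Let $\mathcal R(B)$ be a uniformly random $m$-dimensional subspace. With probability $1-O(1/n)$, D-DGR applied to the noise-free plant gives $x_t=0$ for $t\ge n+2L$, and*
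$$\mathcal P\le\Lambda^{CL^2}\max\Big\{\max_{t\le T_0}\|A^tx_0\|,\ \max_{t<n}\zeta_t^\circ\Big\},$$
*where $C$ is an absolute constant.*

*Proof.* Fix $t$ with $T_0\le t\le n$. We claim that, outside probability $O(n^{-2})$, every $p_0\in\mathcal K_t$ can be steered to zero in $L$ steps inside $\mathcal K_t$, with all states bounded by $\Lambda^{CL^2}\|p_0\|$.

Use the orthonormal basis $v_0,\dots,v_{n-1}$ obtained from $x_0,Ax_0,\dots$ by Gram–Schmidt. In this basis $A$ is upper Hessenberg, with subdiagonal entries $\zeta^\circ_{i+1}/\zeta^\circ_i\ge1/\Lambda$.

*Reduction to an unconstrained system.* Suppose $t<n$. The intersection $\mathcal R(B)\cap\mathcal K_{t+1}$ is a uniformly random subspace of $\mathbb R^{t+1}$ of dimension $d+1$, where $d=t-n+m\ge3k$. Represent it as the range of a standard Gaussian matrix. Multiplying on the right by an orthogonal matrix that depends only on the last row puts this matrix in the form
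$$\begin{pmatrix}G&q\\0&\chi\end{pmatrix}.$$
Here $G\in\mathbb R^{t\times d}$ and $q\in\mathbb R^t$ are standard Gaussian, $\chi$ is a chi variable with $d+1$ degrees of freedom, and the three are independent. Outside probability $O(n^{-2})$, we have $\|G\|\le n$, $\|q\|\le n$ and $\chi\ge1$.

For $p\in\mathcal K_t$, cancel the last coordinate of $Ap\in\mathcal K_{t+1}$ with a multiple of the input direction $(q,\chi)$. The result is $Hp$, where $H$ differs from the leading $t\times t$ block of $A$ only in its last column. Thus $H$ is upper Hessenberg with the same subdiagonal, is independent of $G$, and satisfies $\|H\|\le\Lambda^3$.

For $t=n$, take $H=A$ and let $G$ be a Gaussian matrix spanning $\mathcal R(B)$. In both cases it suffices to steer
$$p_{j+1}=Hp_j+Ga_j .$$

*A determinant estimate.* Let $G_1=(q_0,\dots,q_{k-1})$ be the first $k$ columns of $G$, and let $G_2$ be the next $2k$. Let $\Gamma$ be the $t\times t$ matrix whose column with index $iL+j<t$ is $H^jq_i$, where $0\le j<L$. Then $\det\Gamma$ is a homogeneous polynomial of degree $t$ in $G_1$.

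Let $G^\circ$ have columns $q_i=v_{iL}$ for $iL<t$, and zero columns otherwise. At $G_1=G^\circ$, the matrix $\Gamma$ is triangular and $|\det\Gamma|\ge\Lambda^{-tL}$.

Write $G_1=G'+sG^\circ/\|G^\circ\|_F$, with $s\sim\mathcal N(0,1)$ independent of $G'$. As a polynomial in $s$, $\det\Gamma$ has leading coefficient of modulus at least $\Lambda^{-tL}n^{-t/2}$. Fact 5 with $a=n^{-2}$ shows that, outside probability $2n^{-2}$,
$$|\det\Gamma|\ge\Lambda^{-t(L+3)} .$$
Since $\|\Gamma\|\le\Lambda^{3L}$ and $t/k\le L$, it follows that $\sigma_{t-k+1}(\Gamma)\ge\Lambda^{-7L^2}$.

*The remaining directions.* Let $\mathcal U$ be the span of the last $k$ left singular vectors of $\Gamma$. The projection of $G_2$ onto $\mathcal U$ is a $k\times2k$ standard Gaussian matrix. By Fact 2, its smallest singular value is at least one outside probability $O(n^{-2})$.

Given $y\in\mathbb R^t$, first match its component in $\mathcal U$ using $G_2$, and then match the remainder using $\Gamma$. This gives
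$$y=G_2a+\Gamma a',\qquad\|a\|\le\|y\|,\qquad\|a'\|\le(1+n)\Lambda^{7L^2}\|y\| .$$
All columns of $G_2$ and $\Gamma$ occur in $(G,HG,\dots,H^{L-1}G)$. Taking $y=-H^Lp_0$ yields inputs with $p_L=0$ and states bounded by $\Lambda^{CL^2}\|p_0\|$. This proves the claim.

*The closed loop.* Take a union bound over $t$, noting that $\mathcal K_t=\mathbb R^n$ for $t\ge n$. By Lemma 11 and induction, (5) is always feasible. Its minimizer obeys the same bound, with a larger $C$.

By (6), every update after the first starts from a state of norm at most $\Lambda^L\max_s\zeta_s^\circ$. The bound on $\mathcal P$ follows. At the first update time $t\ge n$ we have $z_t=0$, so $x_{t+L}=0$, and all later inputs vanish. ∎

### B. The Gaussian Case

*Proof of Theorem 1(ii).* The law of $(A,x_0)$ is invariant under orthogonal changes of coordinates, and D-DGR commutes with them. The law of the sequence $\|x_t\|$ is therefore unchanged if $\mathcal R(B)$ is taken to be uniformly random and independent of $(A,x_0)$.

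In open loop, the ratios $\zeta^\circ_{t+1}/\zeta^\circ_t$ are independent of each other and of $x_0$, with laws $g\chi_{d_t}/\sqrt n$. Hence the hypotheses of Theorem 12 hold w.h.p. with $\Lambda=n^3$. Moreover,
$$\mathbb E(\zeta_t^\circ)^2=\prod_{s<t}\frac{g^2d_s}n\le e^{2nF(t/n)}\le e^{2nh},$$
so w.h.p. $\max_t\zeta^\circ_t\le ne^{nh}$. With Fact 3, we conclude that for every fixed $\rho>g$, w.h.p.
$$\mathcal P\le n^{CL^2}\max\{\rho^{\,n-m+3k},\ e^{nh}\}. \tag{7}$$

For any $\beta>0$, take $k=\lceil n^{2/3}\rceil$. Then $k$ and $L^2\ln n$ are $o(n)$, and (7) gives the first claim.

If $\beta>\beta_c$, choose $\rho>g$ and $\kappa\in(0,\beta/4)$ with $(1-\beta+4\kappa)\ln\rho<h$, and take $k=\lfloor\kappa n\rfloor$. Then $L$ is bounded, and (7) gives $\mathcal P\le n^Ce^{nh}$.

Finally, $(1-\beta)\ln g\le h$ exactly when $\beta\ge\beta_c$. Together with parts (i) and (iii), this completes the proof of Theorem 1. ∎

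## VI. Conclusion

For noise-free Gaussian random systems with known input matrix, the least overshoot of online regulation equals the Mahler measure, to leading exponential order, exactly when the actuated fraction is at least $(1-g^{-2})/(2\ln g)$. This condition differs from regularizability. Controllers that attain the bound must let the state grow until the data span reaches the input directions, and they need to know the input matrix.

Two questions are left open. First, for $0<\beta<\beta_c$ we have shown only that the optimal exponent is strictly above $h$ and at most $(1-\beta)\ln g$. Second, D-DGR relies on exact measurements and exact arithmetic with ill-conditioned data. We make no claim about it under disturbances, where the threshold may be different.

## Appendix

*Proof of Lemma 3.* Let $\delta\in(0,1/4)$ and $k=\lceil\sqrt\delta\,n\rceil$. If $E\in\mathcal D_\delta$, then $k\ln(1+\sigma_k(E)^2)\le\delta n$, so $\sigma_k(E)^2\le2\sqrt\delta$.

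Keep the $k$ largest singular values of $E$ and round them down to integers. This gives a matrix $USV^\intercal$, where $U,V\in\mathbb R^{n\times k}$ have orthonormal columns and $S$ is diagonal, with
$$\|E-USV^\intercal\|_F^2\le2\sqrt\delta\,n+k,\qquad\det(I+S)\le2^{k/2}e^{\delta n/2}.$$
There are at most $(e^{\delta n}+1)^k$ possible matrices $S$.

For fixed $S$, all matrices $US$ lie in the ellipsoid $\{Y:\|Y(I+S)^{-1}\|_F\le\sqrt k\}$, which contains the Frobenius ball of radius $\sqrt k$. Comparing volumes, a maximal $\sqrt k$-separated family of such matrices has at most $3^{nk}\det(I+S)^n$ members.

Choose $U'S$ and $V'S$ in this family within distance $\sqrt k$ of $US$ and $VS$. Then
$$\|USV^\intercal-U'SV'^\intercal\|_F\le\|(U-U')S\|_F+\|(V-V')S\|_F\le2\sqrt k .$$
The matrices $U'SV'^\intercal$ are thus the centers of a cover of radius $O(\delta^{1/4}\sqrt n)$ and size $\exp(O(\sqrt\delta\,n^2))$, with absolute implied constants. Taking $\delta$ small proves the lemma. ∎
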